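# A Short Proof of the VC Dimension Bound for Networks of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmitt showed that a network of spiking neurons with $C$ connections and depth $D$ has VC dimension $O(CD\log(CD))$ when all delays, weights and thresholds are adjustable. We give a simpler proof that disposes of all delays in one step, after which the network can be counted like a threshold circuit. The proof yields the stronger bound $14\,CD\log(2eC/D)$, also for the pseudo dimension. A separate construction shows that this order of growth is optimal.

## 1. Introduction and Definitions

Adjustable delays make the VC dimension of spiking networks harder to bound than that of threshold circuits. The timing of the pulses decides which weights are added, and the weights in turn decide the timing of later pulses. Maass and Schmitt [8] showed that the VC dimension can be quadratic in the number $C$ of connections. For depth $D$, Schmitt [9] proved the upper bound $O(CD\log(CD))$ and gave a lower bound $\Omega(CD)$. He later treated nonlinear synaptic interactions [10].

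The proof in [9] follows the interplay of timing and weights level by level, much as Bartlett, Maiorov and Meir [2] do for piecewise polynomial networks. It builds $2D$ nested partitions of the parameter domain, alternating between delays and weights. At each level the hyperplanes for the delays depend on the regions chosen before, and all earlier delays are partitioned again.

We show that this alternation is unnecessary. All times at which anything can happen are sums along paths, and they can be listed without knowing the weights. One hyperplane arrangement fixes their order throughout the network. What remains is the node-by-node count of Cover [4] and Baum and Haussler [3] for threshold circuits. Every parameter is counted once, and the depth serves only to bound the length of the list.

Several ingredients are borrowed. Listing all possible tests of a computation in advance is the method of Goldberg and Jerrum [6]. Applied to the whole network it would have to include every subset sum of a node's weights, giving only a quadratic bound, so we apply it to the times alone. Writing firing times as path sums and examining a neuron only at the endpoints of its pulses go back to [8, 9]. In a related vein, Dold, Elbrächter and Petersen [5] bound the number of input regions of certain delay-free networks by the number of orderings of the input spikes.

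We use the model of [9], which is due to Maass [7]. A *network* is a directed acyclic graph whose sources are the *input nodes* and whose only sink is the *output node*. Its *depth* is the largest number of connections on a path, so $1\le D\le C$. Connection $i$ has a *weight* $w_i\in\mathbb R$ and a *delay* $d_i\ge0$, and each non-input node $v$ has a *threshold* $\theta_v$. If connection $i$ leads from $u$ to $v$ and $u$ fires at time $t_u$, then $v$ receives a *pulse* of height $w_i$ on the interval $[t_u+d_i,\,t_u+d_i+1)$. The sum of these pulses is the *membrane potential* $P_v$. Node $v$ fires once, at time
$$t_v=\min\{t: P_v(t)\ge\theta_v\},$$
and is *silent* if this set is empty. Since $P_v$ vanishes at early times, the definition presupposes $\theta_v>0$ (see also the remark after the proof of Theorem 1). The potential changes only at the endpoints of pulses. Hence $v$ fires at the earliest endpoint $t$ with $P_v(t)\ge\theta_v$, if there is one.

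An *input vector* $s$ specifies for each input node $u$ either a firing time $s_u$ or silence. This covers *analog coding*, where a number is represented by a firing time, and *binary coding*, where 1 and 0 are represented by firing at a prescribed time and by silence. Either coding may be used for the output. A silent analog output is given some fixed default value.

A network with binary output *shatters* the input vectors $s^{(1)},\dots,s^{(m)}$ if each of the $2^m$ binary labelings, or *dichotomies*, of these vectors is produced by some assignment of its parameters. The largest such $m$ is its *VC dimension*. The *pseudo dimension* of a network with analog output $f$ is defined in the same way, with $s^{(j)}$ labeled by $\operatorname{sign}(f(s^{(j)})-y^{(j)})$ for suitable fixed reals $y^{(j)}$. Logarithms are to base 2.

## 2. Upper Bounds

By a *test* we mean an inequality $f\ge0$ with $f$ affine. Our only tool is a crude form of the classical count of regions in a hyperplane arrangement:

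$(*)$ *A list of $h$ tests in $n$ real variables has at most $(h+1)^n$ patterns of outcomes.*

To see this, pick one point for each pattern. Add to every $f$ a small positive constant, so that the outcomes at these points are unchanged and no $f$ vanishes at any of them. The points now lie in different regions of an arrangement of at most $h$ hyperplanes. The largest possible number $R(h,n)$ of regions satisfies $R(0,n)=R(h,0)=1$. Inserting the hyperplanes one at a time gives, by induction, $R(h,n)\le R(h-1,n)+R(h-1,n-1)\le h^n+h^{n-1}\le(h+1)^n$.

**Theorem 1** *Let all delays, weights and thresholds of a network of spiking neurons be adjustable. If the network has $C$ connections and depth $D$, its VC dimension is at most $14\,CD\log(2eC/D)$. In particular, it is $O(CD\log(CD))$.*

**Proof.** Suppose that $s^{(1)},\dots,s^{(m)}$ are shattered, where $m\ge1$, and choose one parameter assignment for each of the $2^m$ dichotomies. We shall discard assignments until only one is left. To *freeze* a list of tests means to group the remaining assignments by their pattern of outcomes and keep a largest group. By $(*)$, this divides their number by at most $(h+1)^n$.

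*Delays.* A *candidate* of node $v$ on input $s$ is an affine function of the delays of the form
$$s_u+(d_{i_1}+a_1)+\dots+(d_{i_l}+a_l),\qquad a_1,\dots,a_l\in\{0,1\}, \tag{1}$$
where $i_1,\dots,i_l$ is a path from a firing input node $u$ to $v$. For $v=u$ this is just $s_u$. Let $T_j$ consist of the candidates of all non-input nodes on $s^{(j)}$ together with one constant $y^{(j)}$, the time prescribed for output 1. A candidate with $l\ge1$ is determined by its set of pairs $(i_k,a_k)$, and there are $2C$ possible pairs. Thus
$$|T_j|\le N:=\sum_{l=0}^{D}\binom{2C}{l},\qquad\text{where } N\ge 2C+1 .$$
Freeze the tests $\tau\ge\tau'$ for all $j$ and all distinct $\tau,\tau'\in T_j$. These are fewer than $mN^2$ tests in the $C$ delays, so we lose a factor of at most $(mN^2)^C$. All remaining assignments now order each $T_j$ in the same way, including ties.

*Weights and thresholds.* Call a node *settled* if, on each $s^{(j)}$, either it is silent under all remaining assignments or a single one of its candidates gives its firing time under all of them. Input nodes are settled, and discarding assignments never unsettles a node. We settle the other nodes in topological order.

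Let $v$ have $c$ incoming connections, all from settled nodes. On $s^{(j)}$, its pulses occupy intervals $[\tau_i,\tau_i+1)$, $i\in F$, where the set $F$ and the candidates $\tau_i,\tau_i+1$ of $v$ are the same for all remaining assignments. At each of the at most $2c$ endpoints $\tau$, the condition $P_v(\tau)\ge\theta_v$ reads
$$\sum_{i\in F:\ \tau_i\le\tau<\tau_i+1} w_i\ \ge\ \theta_v . \tag{2}$$
The range of summation is fixed because the order of $T_j$ is fixed. Over all $j$ we therefore have at most $2cm$ tests in $c+1$ variables. Freeze them, losing a factor of at most $(2cm+1)^{c+1}\le(mN)^{2c}$. The remaining assignments agree on which endpoints satisfy (2) and on which of these are earliest. So $v$ is settled.

*Counting.* Once the output node is settled, the remaining assignments agree, for each $j$, on whether it fires and on how its firing time compares with $y^{(j)}$. They all produce the same dichotomy, so only one is left. The numbers $c$ add up to $C$, and hence
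$$2^m\le (mN^2)^C(mN)^{2C}=(m^3N^4)^C. \tag{3}$$
Put $x=m/(2C)$. Since $m\le xN$, taking $C$-th roots gives $4^x\le x^3N^7$. If $x\ge10$, then $x^3\le2^x$ and so $2^x\le N^7$. If $x<10$, then $2^x<3^7\le N^7$. In both cases
$$m\le14\,C\log N. \tag{4}$$
Finally, $N\le(2eC/D)^D$, because $N\cdot\left(\frac{D}{2C}\right)^D\le\left(1+\frac D{2C}\right)^{2C}\le e^D$. $\square$

One may prefer to let time start at 0 and admit thresholds $\theta_v\le0$, so that a node can fire without receiving a pulse. In that case add an input node that fires at time 0, and join it to every non-input node with weight 0 and delay 0. Every firing time is then again a pulse endpoint, and the proof applies with at most $2C$ connections and the same depth.

The pseudo dimension, for which [9] states the bound $O(CD\log(CD))$ without proof, needs no further work.

**Theorem 2** *Under the assumptions of Theorem 1, the pseudo dimension is at most $14\,CD\log(2eC/D)$.*

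**Proof.** In the preceding proof, take the constants $y^{(j)}$ to be those from the definition of the pseudo dimension. $\square$

Other estimates for the number of candidates give bounds that do not involve the depth.

**Corollary 3** *The VC dimension and the pseudo dimension of a network of spiking neurons with $C$ connections are at most $28\,C^2$. If no node has more than one outgoing connection, they are $O(C\log C)$.*

**Proof.** The first claim follows from (4) and $N\le4^C$. For the second, note that the proof of (4) works for any $N\ge2C+1$ that bounds all $|T_j|$. A nonempty path is now determined by its first and last connection, and it yields at most $C+1$ distinct functions (1). So we may take $N=C^2(C+1)+1$. $\square$

## 3. Lower Bounds

The proof above orders all candidates, although few of them occur in any one computation. We now show that in the worst case this wastes only a constant factor. As in [8, 9], we store labels in the digits of delays. The idea of gaining a logarithmic factor by extracting several bits per stage is taken from the work of Bartlett, Harvey, Liaw and Mehrabian [1] on ReLU networks. Unlike the network in [9], ours has connections that skip layers.

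**Theorem 4** *For $D\ge5$ and $C\ge\max\{D,40\}$ there is a network of spiking neurons with at most $C$ connections and depth at most $D$ whose VC dimension is $\Omega(CD\log(2C/D))$. Only delays need be adjustable, and the inputs may use binary or analog coding.*

**Proof.** Let $n,L,b\ge1$ be integers, and put $B=2^b$ and $\varepsilon=B^{-L}$. Weights and thresholds are 1 unless stated otherwise. The input nodes are $x_1,\dots,x_n$, selectors $q_{l,j}$ for $1\le l\le L$ and $1\le j\le b$, and a clock. In the input vector indexed by $(i,l,j)$, the nodes $x_i$, $q_{l,j}$ and the clock fire at time 0, and the others are silent. We shatter these $nLb$ vectors.

Given a dichotomy, let $a_{i,l}\in\{0,\dots,B-1\}$ be the number whose $j$-th bit is the label of $(i,l,j)$. Join each $x_i$ to a node $u_0$ with delay $\sum_{l=1}^L a_{i,l}B^{-l}$. Nothing else will depend on the dichotomy. Consider an input vector in which $x_i$ fires, and put $r_l=\sum_{k>l}a_{i,k}B^{-k}$. This is a multiple of $\varepsilon$ in $[0,B^{-l})$. Node $u_0$ fires at time $r_0$, and we construct nodes $u_1,\dots,u_L$ such that $u_l$ fires at time $l+r_l$.

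For $0\le\alpha<\beta\le\alpha+1$, a node firing at time $t$ can send the *window* $[t+\alpha,t+\beta)$ to another node. It sends a pulse of height 1 with delay $\alpha$ and, through a relay node, a pulse of height $-1$ with total delay $\beta$. This takes three connections. The two pulses add up to 1 on the window and to at most 0 elsewhere.

Given $u_{l-1}$, create for each $a\in\{0,\dots,B-1\}$ a node $z_{l,a}$ with threshold 2. From $u_{l-1}$ and from the clock, respectively, it receives the windows
$$l-1+[\,r_{l-1},\ r_{l-1}+\varepsilon)\qquad\text{and}\qquad l-1+[\,aB^{-l},\ (a+1)B^{-l}).$$
If $a=a_{i,l}$, the first window lies inside the second. Otherwise they are disjoint. So $z_{l,a}$ fires only for $a=a_{i,l}$, and then at time $l-1+r_{l-1}$. Join each $z_{l,a}$ to $u_l$ with delay $1-aB^{-l}$. Then $u_l$ fires at time $l+r_l$, as required.

The labels are read by nodes $g_{l,j}$ with threshold 2. Node $g_{l,j}$ has a connection with delay $l$ from $q_{l,j}$, and a connection with delay $\varepsilon$ from every $z_{l,a}$ for which the $j$-th bit of $a$ is 1. A pulse of the latter kind covers time $l$ and ends by time $l+1$, since $0<r_{l-1}+\varepsilon\le1$. Thus $g_{l,j}$ fires if and only if $q_{l,j}$ fires and $(i,l,j)$ has label 1, and it then fires at time $l$. Join each $g_{l,j}$ to the output node with delay $L-l$. Join $u_L$ to it with weight 0, so that there is only one sink. The output node fires at time $L$ if the input vector has label 1, and is silent otherwise.

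For analog coding, let the formerly silent input nodes fire at time 1. Their pulses reach $u_0$ after it has fired, and reach $g_{l,j}$ when any other pulse there has ended. They therefore change nothing.

The network has depth $3L+2$, and the number of its connections is
$$n+7BL+(B/2+2)\,bL+1\ \le\ n+5B^2L .$$
Choose $n=\lfloor C/2\rfloor$ and $L=\min\{\lfloor (D-2)/3\rfloor,\lfloor C/40\rfloor\}$, and let $b$ be the largest integer with $4^b\le C/(10L)$. Then $L,b\ge1$, the depth is at most $D$, and there are at most $C$ connections. Since $D\le C$, we have $L=\Omega(D)$. The maximality of $b$ gives $2C/D<80\cdot4^b$, so $\log(2C/D)<9b$. Hence $nLb=\Omega(CD\log(2C/D))$. $\square$

The bound (4) is monotone in $C$ and $D$, so Theorems 1 and 4 together determine the order of growth.

**Corollary 5** *For $D\ge5$ and $C\ge\max\{D,40\}$, the largest VC dimension of a network of spiking neurons with at most $C$ connections and depth at most $D$ is $\Theta(CD\log(2C/D))$.*

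## References

[1] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* **20**(63), pp. 1–17, 2019.

[2] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* **10**, pp. 2159–2173, 1998.

[3] E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation* **1**, pp. 151–160, 1989.

[4] T. M. Cover. Capacity problems for linear machines. In L. Kanal (ed.), *Pattern Recognition*, pp. 283–289, Thompson, Washington, 1968.

[5] D. Dold, D. Elbrächter, and P. Petersen. Upper bounds on the number of causal pieces in spiking neural networks. arXiv:2610.22484, 2026.

[6] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18**, pp. 131–148, 1995.

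[7] W. Maass. Networks of spiking neurons: The third generation of neural network models. *Neural Networks* **10**, pp. 1659–1671, 1997.

[8] W. Maass and M. Schmitt. On the complexity of learning for spiking neurons with temporal coding. *Information and Computation* **153**, pp. 26–46, 1999.

[9] M. Schmitt. VC dimension bounds for networks of spiking neurons. In *Proc. 7th European Symposium on Artificial Neural Networks*, 1999.

[10] M. Schmitt. On the sample complexity of learning for networks of spiking neurons with nonlinear synaptic interactions. *Electronic Colloquium on Computational Complexity*, Report TR04-033, 2004.
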